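# A short proof of Takahashi's theorem on random sequences with respect to conditional probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a computable probability measure on pairs of infinite binary sequences (a computable Bayes model), Takahashi compared four notions of Martin-Löf randomness of a sample given a random parameter. We give a short, self-contained proof of all five parts of his main theorem. It includes a brief proof of the generalized van Lambalgen theorem at any random parameter that computes its own conditional distribution. It also includes a direct proof that the posterior distributions of a computable consistent model converge at random points. Finally, we answer a question of Takahashi: for computable consistent models and random parameters, blind conditional randomness does not change when tests receive the parameter as an oracle.

## 1. Introduction

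This paper concerns Martin-Löf randomness (ML-randomness) [8] for a computable joint distribution of a sample and a parameter, both infinite binary sequences. There are two ways to say that the sample is random given the parameter. One may test the joint distribution, which leads to *conditional Bayes randomness*. One may instead test the conditional distribution at that parameter, which need not be computable. This leads to *conditional blind randomness*.

Takahashi [12] considered two variants of each notion. He required that the samples that are random given some random parameter be exactly the random samples of the marginal distribution. His main theorem shows that the Bayes variants meet this requirement for every computable model. The blind variants meet it when each random parameter computes its conditional distribution, but they can fail it even for consistent models. For consistent models, the theorem also shows that the posterior distributions recover the parameter from every random sample.

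The proof in [12] draws on several theorems from [9, 10]. The longest ingredients are a generalization of van Lambalgen's theorem and a cycle of equivalent characterizations of consistency. We shorten the proof in three places.

1. For the generalized van Lambalgen theorem, we let an oracle machine print a test one string at a time, each with an upper bound on its probability. A rule for halting the machine replaces the inductive constructions of [10] and [2].
2. For posterior convergence, we observe that consistency gives certain effectively open sets measure one. We need no estimators, orthogonality or Kolmogorov complexity.
3. We present the counterexample as the graph of a computable map. Its verification then uses neither of the two preceding results.

Besides elementary measure theory and computability, we quote only Doob's upcrossing inequality and the existence of universal tests. Everything needed from [9, 10, 12] is proved here, and the remarks identify the borrowed ideas.

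Section 2 fixes the definitions and states the theorem. Section 3 proves it. Section 4 compares the proof with earlier ones and answers the question in [12, Remark 3.11].

## 2. Main theorem

We write $S$ for the finite binary strings, $\lambda$ for the empty string and $\Omega$ for the infinite binary sequences. The letters $x,y,z$ denote strings, and $\alpha,\beta,\gamma,\omega$ denote sequences. The prefix relation is $\sqsubseteq$, its strict form is $\sqsubset$, and $\Delta(x):=\{\alpha\mid x\sqsubset\alpha\}$. A limit $y\to\beta$ is taken along the finite prefixes of $\beta$. A *cylinder* is a set $\Delta(x)$ in $\Omega$ or a set $\Delta(x)\times\Delta(y)$ in $\Omega^2$. The section of $E\subseteq\Omega^2$ at $\beta$ is $E_\beta:=\{\alpha\mid(\alpha,\beta)\in E\}$.

A sequence of sets $(V_i)$ is *effectively open* if an algorithm, given $i$, enumerates cylinders whose union is $V_i$. A measure is *computable* if an algorithm approximates the measure of any given cylinder to any given precision. Both notions relativize to an oracle.

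Let $Q$ be a Borel probability measure on $\Omega$ or $\Omega^2$. An *ML-test* for $Q$ with oracle $Z$ is a decreasing sequence $(U_n)$, effectively open with oracle $Z$, such that $Q(U_n)<2^{-n}$. The set $\mathcal R^{Q,Z}$ consists of the points that avoid $\bigcap_nU_n$ for every such test. Without an oracle we write $\mathcal R^Q$. We do not assume that $Q$ is computable, so this is *blind* randomness [3, 6]. Since there are only countably many tests,

$$\mathcal R^{Q,Z}\text{ is a Borel set and }Q(\mathcal R^{Q,Z})=1.\tag{1}$$

If $Q$ is computable, there is a *universal* ML-test, for which $\bigcap_nU_n$ is the complement of $\mathcal R^Q$ [8].

A *Solovay test* for $Q$ is an effectively open sequence $(V_i)$ with $\sum_iQ(V_i)<\infty$. A point *fails* it if the point lies in $V_i$ for infinitely many $i$. The following criterion is standard; see [4].

**Lemma 2.1 (Solovay).** *A point is outside $\mathcal R^{Q,Z}$ if and only if it fails a Solovay test for $Q$ with oracle $Z$.*

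Proof) Every ML-test is a Solovay test. Conversely, take an integer $c>\sum_iQ(V_i)$, and let $U_n$ be the set of points lying in at least $c2^n$ of the $V_i$. By Markov's inequality $(U_n)$ is an ML-test, and it covers every point that fails $(V_i)$. ∎

Each $V_i$ can be split effectively into disjoint cylinders, by removing the earlier cylinders from each new one. Replacing the $V_i$ by their pieces changes neither the sum of their measures, for any measure, nor the number of times a point is covered. So we may take a Solovay test to be a list of cylinders, possibly with repetitions. Also, a null clopen set contains no random point, since repeating it gives a Solovay test.

Let $X=Y=\Omega$. A *Bayes model* is a probability measure $P$ on $X\times Y$. Its marginals are $P_X$ and $P_Y$. We abbreviate cylinders by strings, as in $P(x,y):=P(\Delta(x)\times\Delta(y))$. When the denominators are positive, put

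$$P(x\mid y):=\frac{P(x,y)}{P_Y(y)},\qquad P_{Y|X}(y\mid x):=\frac{P(x,y)}{P_X(x)}.$$

The second expression is the *posterior distribution*. The next theorem defines the conditional distribution at a random parameter. We include its usual proof.

**Theorem 2.2 (Takahashi [9]).** *Let $P$ be computable. For every $\beta\in\mathcal R^{P_Y}$, the limits $P(x\mid\beta):=\lim_{y\to\beta}P(x\mid y)$ exist and define a probability measure on $X$. For all Borel sets $E\subseteq X$ and all $y\in S$,*

$$P(E\times\Delta(y))=\int_{\Delta(y)}P(E\mid\gamma)\,dP_Y(\gamma).\tag{2}$$

Proof) All prefixes of $\beta$ have positive measure. Fix $x$ and rationals $0<a<b<1$. Under $P_Y$, the values of $P(x\mid y)$ along the prefixes of $\gamma$ form a martingale with values in $[0,1]$. Doob's inequality [14, Chapter 11] says that the expected number of upcrossings of $[a,b]$ by such a martingale is at most $1/(b-a)$.

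Let $V_i$ be the set of $\gamma$ that have prefixes $y_1\sqsubset z_1\sqsubset\dots\sqsubset y_i\sqsubset z_i$ with $P(x\mid y_j)<a$ and $P(x\mid z_j)>b$ for all $j$. Then $(V_i)$ is effectively open and $\sum_{i\ge1}P_Y(V_i)\le1/(b-a)$. So $\beta$ lies in only finitely many $V_i$. As $a$ and $b$ are arbitrary, the limit exists.

The limits satisfy $P(\lambda\mid\beta)=1$ and $P(x\mid\beta)=P(x0\mid\beta)+P(x1\mid\beta)$, so they define a probability measure. Bounded convergence gives (2) for cylinders $E$. Both sides are measures in $E$, so (2) holds in general. ∎

**Definition 2.3.** The posterior distribution *converges weakly to $\delta_\beta$ along $\alpha$* if $\lim_{x\to\alpha}P_{Y|X}(y\mid x)=1$ for every $y\sqsubset\beta$. The model $P$ is *consistent* if, for $P_Y$-almost every $\beta$, this holds for $P(\cdot\mid\beta)$-almost every $\alpha$.

For $\beta\in\mathcal R^{P_Y}$, the four sets of conditionally random sequences are

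$$A(\beta):=\bigcap_{y\sqsubset\beta}\mathcal R^{P(\cdot\mid y)},\qquad B(\beta):=\mathcal R^P_\beta,$$

$$C(\beta):=\mathcal R^{P(\cdot\mid\beta)},\qquad D(\beta):=\mathcal R^{P(\cdot\mid\beta),\beta}.$$

The first two are the Bayes variants and the last two are the blind variants. A union $\bigcup_\beta$ always ranges over $\beta\in\mathcal R^{P_Y}$.

**Theorem 2.4 (Main theorem, Takahashi [12]).** *In parts 1, 2, 3 and 5, let $P$ be a computable Bayes model.*

1. *We have*
$$\mathcal R^{P_X}=\bigcup_\beta A(\beta)=\bigcup_\beta B(\beta)\supseteq\bigcup_\beta C(\beta)\supseteq\bigcup_\beta D(\beta).$$

2. *Suppose that for each $\beta\in\mathcal R^{P_Y}$ the measure $P(\cdot\mid\beta)$ is computable with oracle $\beta$, by an algorithm that may depend on $\beta$. Then the five sets in part 1 are equal.*

3. *Suppose that $P$ is consistent. Then $A(\beta)=B(\beta)$ for every $\beta\in\mathcal R^{P_Y}$. Moreover, $\alpha\in\mathcal R^{P_X}$ if and only if there is a unique $\beta\in\mathcal R^{P_Y}$ such that $\alpha\in B(\beta)$ and the posterior distribution converges weakly to $\delta_\beta$ along $\alpha$.*

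4. *No map $\tilde{\mathcal R}$ from computable probability measures on $\Omega$ to subsets of $\Omega$ satisfies $\tilde{\mathcal R}(P_X)=\bigcup_\beta C(\beta)$ for all computable consistent $P$. The same holds with $D$ in place of $C$.*

5. *For every $\beta\in\mathcal R^{P_Y}$, the sets $A(\beta),B(\beta),C(\beta),D(\beta)$ are Borel and have $P(\cdot\mid\beta)$-measure one. The sets $\bigcup_\beta A(\beta)$ and $\bigcup_\beta B(\beta)$ are Borel and have $P_X$-measure one.*

We assemble the proof at the end of Section 3.

## 3. ML-randomness in computable Bayes models

Throughout this section $P$ is computable. We first show that a test stays summable when it is cut at a random parameter.

**Lemma 3.1.** *If $(V_i)$ is a Solovay test for $P$ and $\beta\in\mathcal R^{P_Y}$, then $\sum_iP((V_i)_\beta\mid\beta)<\infty$.*

Proof) We may assume that $V_i=\Delta(x_i)\times\Delta(y_i)$. The formula

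$$\nu(y):=\sum_iP\bigl(V_i\cap(X\times\Delta(y))\bigr)$$

defines a finite measure on $Y$, and $\nu(y)$ can be effectively approximated from below. So the sets $H_n:=\bigcup\{\Delta(y)\mid\nu(y)>2^nP_Y(y)\}$ form an effectively open sequence. Summing over the minimal such $y$ gives $P_Y(H_n)\le2^{-n}\nu(\lambda)$. Hence $\beta\notin H_n$ for some $n$.

Let $I$ be a finite set of indices $i$ with $y_i\sqsubset\beta$. Every sufficiently long $y\sqsubset\beta$ extends all these $y_i$, and then

$$\sum_{i\in I}P(x_i\mid y)\le\frac{\nu(y)}{P_Y(y)}\le2^n.$$

Let $y\to\beta$, and then take the supremum over $I$. ∎

**Theorem 3.2 (Generalized van Lambalgen theorem, Takahashi [9, 10]).** *Let $\beta\in\mathcal R^{P_Y}$. Then $D(\beta)\subseteq B(\beta)$. If $P(\cdot\mid\beta)$ is computable with oracle $\beta$, then $D(\beta)=B(\beta)$.*

Proof) If $(\alpha,\beta)$ fails a Solovay test $(V_i)$ for $P$, then $\alpha$ fails $((V_i)_\beta)$. By Lemma 3.1 this is a Solovay test for $P(\cdot\mid\beta)$ with oracle $\beta$. This proves the inclusion.

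Now suppose that $\beta$ computes $P(\cdot\mid\beta)$ and that $\alpha\notin D(\beta)$. Then $\beta$ computes a list of strings $x_1,x_2,\dots$ with $\sum_iP(x_i\mid\beta)<\infty$ and with $x_i\sqsubset\alpha$ for infinitely many $i$. It also computes rationals $q_i$ with

$$P(x_i\mid\beta)<q_i<P(x_i\mid\beta)+2^{-i}.$$

Fix an integer $c>\sum_iq_i$ and a machine $M$ that prints $(x_1,q_1),(x_2,q_2),\dots$ when its oracle is $\beta$. Modify $M$ so that, on any oracle, it halts instead of printing a rational that is not positive or that would raise the sum of its printed rationals above $c$. This does not affect the run on $\beta$. Let $q_i(\gamma)$ be the $i$-th rational printed on oracle $\gamma$, or $0$ if there is none. Then

$$\sum_iq_i(\gamma)\le c\quad\text{for every }\gamma\in Y.\tag{3}$$

Let $V_i$ be the union of all cylinders $\Delta(x)\times\Delta(y)$ such that $M$, reading only the oracle bits in $y$, prints an $i$-th pair $(x,q)$, and

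$$P(x,y)<q\,P_Y(y).\tag{4}$$

The sequence $(V_i)$ is effectively open. Extending $y$ does not change the $i$-th pair, so $V_i$ is already the union over the minimal such $y$. The corresponding sets $\Delta(y)$ are disjoint, and $q_i(\gamma)=q$ on each of them. Summing (4) over these $y$ and using (3), we get

$$\sum_iP(V_i)\le\sum_i\int q_i(\gamma)\,dP_Y(\gamma)\le c.$$

Finally, $P(x_i\mid y)\to P(x_i\mid\beta)<q_i$ as $y\to\beta$. So $\Delta(x_i)\times\Delta(y)\subseteq V_i$ for all sufficiently long $y\sqsubset\beta$. Thus $(\alpha,\beta)$ fails $(V_i)$, and $\alpha\notin B(\beta)$. ∎

**Corollary 3.3.** *If $(\alpha,\beta)\in\mathcal R^P$, then $\alpha\in\mathcal R^{P_X}$ and $\beta\in\mathcal R^{P_Y}$. Moreover, $\mathcal R^{P_X}=\bigcup_\beta B(\beta)$.*

Proof) A test $(V_i)$ for a marginal gives a test $(V_i\times Y)$ or $(X\times V_i)$ for $P$, which proves the first claim. By (1) and Theorem 3.2, $B(\beta)$ is nonempty for every $\beta\in\mathcal R^{P_Y}$. With the coordinates exchanged, this says that every $\alpha\in\mathcal R^{P_X}$ is the first coordinate of a point of $\mathcal R^P$. ∎

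**Remark 3.4.** Lemma 3.1 goes back to [9]. Our proof applies the heavy-interval argument of [2, Section 4] once, to the sum of the test. The equality in Theorem 3.2 is due to van Lambalgen for the uniform product measure, and to Vovk and V'yugin [13] for uniformly computable conditional distributions. The idea of capping computed probabilities and then checking them against $P(x\mid y)$ comes from [10, Theorem 3.3]. Section 4.1 explains what our argument removes from that proof. Other sufficient conditions for the equality are given in [11].

We next prove posterior convergence.

**Theorem 3.5.** *Let $P$ be consistent, $\beta\in\mathcal R^{P_Y}$ and $\alpha\in A(\beta)$. Then the posterior distribution converges weakly to $\delta_\beta$ along $\alpha$.*

Proof) Fix $y\sqsubset\beta$ and $n\ge1$. Consider the effectively open set

$$G:=\bigcup\{\Delta(x)\mid |x|\ge n,\ P(x,y)>(1-1/n)P_X(x)\}.$$

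By consistency, $P(G\mid\gamma)=1$ for almost every $\gamma\in\Delta(y)$. So $P(G\mid y)=1$ by (2).

The measure $P(\cdot\mid y)$ is computable. Given $k$, we can therefore find finitely many cylinders in $G$ whose union has measure greater than $1-2^{-k}$. The complements of these unions form a Solovay test, which every point outside $G$ fails. Since $\alpha\in\mathcal R^{P(\cdot\mid y)}$, we get $\alpha\in G$.

As $n$ is arbitrary, $\limsup_{x\to\alpha}P_{Y|X}(y\mid x)=1$. Also $\alpha\in\mathcal R^{P(\cdot\mid\lambda)}=\mathcal R^{P_X}$, so the limit exists by Theorem 2.2 with the coordinates exchanged. ∎

**Remark 3.6.** Posterior convergence at ML-random pairs is due to Takahashi [10, Theorem 6.1]. The middle paragraph above is the standard proof that ML-random points are random in the sense of Kurtz [7]. Huttegger, Walsh and Zaffora Blando [5] also apply effective classes of measure one to posterior probabilities. They obtain convergence at Schnorr random points under further effectivity assumptions on the likelihood and on an estimator.

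### 3.1. Relations among the four sets

**Theorem 3.7.** *For every $\beta\in\mathcal R^{P_Y}$,*

$$D(\beta)\subseteq B(\beta)\cap C(\beta)\quad\text{and}\quad B(\beta)\cup C(\beta)\subseteq A(\beta)\subseteq\mathcal R^{P_X}.\tag{5}$$

*If $P$ is consistent, then the sets $A(\beta)$ are pairwise disjoint and $A(\beta)=B(\beta)$.*

Proof) Clearly $D(\beta)\subseteq C(\beta)$, and Theorem 3.2 gives $D(\beta)\subseteq B(\beta)$. Taking $y=\lambda$ gives $A(\beta)\subseteq\mathcal R^{P_X}$.

Suppose that $\alpha\notin A(\beta)$. Then $\alpha$ fails a Solovay test $(V_i)$ for some $P(\cdot\mid y)$ with $y\sqsubset\beta$. The pair $(\alpha,\beta)$ fails the Solovay test $(V_i\times\Delta(y))$ for $P$, so $\alpha\notin B(\beta)$. The sections of this test at $\beta$ are the sets $V_i$, which are enumerated without an oracle. Lemma 3.1 therefore gives $\alpha\notin C(\beta)$.

Let $P$ be consistent. Disjointness follows from Theorem 3.5, because the posterior distribution has at most one weak limit along $\alpha$. If $\alpha\in A(\beta)$, then (5) and Corollary 3.3 give $\gamma\in\mathcal R^{P_Y}$ with $\alpha\in B(\gamma)\subseteq A(\gamma)$. Hence $\gamma=\beta$. ∎

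The counterexample rests on an idea of Bauwens [1]: a random point stops being blind random when it becomes the left endpoint of an effectively closed support. Takahashi [12, Theorem 3.10] adapted it to consistent models. The second model below is a version of his.

**Theorem 3.8.** *There are two computable consistent models whose marginal on $X$ is the uniform measure $\mu$, and a sequence $\omega$, such that $\omega\in\bigcup_\beta D(\beta)$ in the first model and $\omega\notin\bigcup_\beta C(\beta)$ in the second.*

Proof) For a total computable map $f\colon X\to Y$, let $P$ be the distribution of $(\alpha,f(\alpha))$, where $\alpha$ has distribution $\mu$. The clopen set $f^{-1}\Delta(y)$ can be computed from $y$, so $P$ is computable.

Let $\beta\in\mathcal R^{P_Y}$ and $y\sqsubset\beta$. The set $f^{-1}\Delta(y)$ has measure one under $P(\cdot\mid z)$ whenever $y\sqsubseteq z\sqsubset\beta$. Its complement is therefore a null clopen set for $P(\cdot\mid\beta)$. Intersecting over $y$, we obtain

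$$P(f^{-1}(\beta)\mid\beta)=1\quad\text{and}\quad C(\beta)\subseteq f^{-1}(\beta).\tag{6}$$

Since $f$ is continuous, the posterior distribution converges weakly to $\delta_{f(\alpha)}$ along every $\alpha$. By (6), $P$ is consistent.

For the first model, let $f$ be constant with value $1^\infty=111\cdots$. This parameter is an atom, hence random, and it is a computable oracle. So $D(1^\infty)=\mathcal R^\mu$.

For the second model, let $U$ be the level $U_1$ of a universal ML-test for $\mu$, and let $K:=X\setminus U$. Then $K$ is closed, $\mu(K)>1/2$ and $K\subseteq\mathcal R^\mu$. Let $\omega$ be the lexicographically least point of $K$. It has the required property in the first model.

Let $K_n$ be the complement of the first $n$ cylinders in a computable enumeration of $U$. Let the $n$-th bit of $f(\alpha)$ be $1$ exactly when $\alpha\in K_n$. Then $f^{-1}\Delta(1^n)=K_n$ decreases to $K$. So $1^\infty$ is again an atom, and

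$$P(\cdot\mid1^\infty)=\mu(\cdot\cap K)/\mu(K).$$

Let $V_k$ be the union of the sets $\Delta(x)$ with $|x|=k$ such that $\Delta(z)\subseteq U$ for every lexicographically earlier string $z$ of length $k$. By compactness, $(V_k)$ is effectively open. The cylinder of length $k$ that contains $\omega$ is included in $V_k$, and it is the only one of these cylinders that meets $K$. Hence $\omega\in V_k$ and $P(V_k\mid1^\infty)\le2^{1-k}$ for all $k$. Thus $\omega\notin C(1^\infty)$. Since $f(\omega)=1^\infty$, (6) excludes $\omega$ from every other $C(\beta)$. ∎

**Proof of Theorem 2.4)**

*Part 1.* Take unions over $\beta$ in (5) and apply Corollary 3.3.

*Part 2.* Theorem 3.2 gives $\bigcup_\beta D(\beta)=\bigcup_\beta B(\beta)$, so the chain in part 1 collapses.

*Part 3.* The equality $A(\beta)=B(\beta)$ is in Theorem 3.7. By Corollary 3.3, $\alpha\in\mathcal R^{P_X}$ exactly when $\alpha$ lies in some $B(\beta)$. Such a $\beta$ is unique by Theorem 3.7, and Theorem 3.5 gives convergence to $\delta_\beta$.

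*Part 4.* The two models of Theorem 3.8 have the same marginal on $X$. Since $D(\beta)\subseteq C(\beta)$, the point $\omega$ lies in both unions for the first model and in neither for the second.

*Part 5.* By (1), $C(\beta)$ and $D(\beta)$ are Borel. So are $A(\beta)$, a countable intersection of Borel sets, and $B(\beta)$, a section of a Borel set. By (5) all four contain $D(\beta)$, which has measure one by (1). The two unions equal $\mathcal R^{P_X}$ by part 1, so (1) applies to them too. ∎

## 4. Discussions

We compare the proof with its predecessors and then give one further application of Lemma 3.1.

### 4.1. Comparison with earlier proofs

*Part 2.* We know of two earlier proofs of the equality in Theorem 3.2. Both transform an ML-test one level at a time.

- Takahashi [10, Theorem 3.3 and Lemma 3.1] approximates conditional probabilities up to a factor, with a separate case for probability zero. He extracts a non-overlapping family of rectangles by induction over successively finer partitions of $Y$, and builds an auxiliary measure on that family.
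- Bauwens, Shen and Takahashi [2, Section 6] trim an open set through nested generations of vertical stripes, and estimate the error introduced by each generation.

In our proof each bound belongs to a position $i$ in the output of a machine. The additive error $2^{-i}$ is summable, so probability zero needs no separate case. Each oracle produces at most one $i$-th pair, so nothing is counted twice and no partition has to be maintained. Different sets $V_i$ may overlap freely, because only the sum of their measures matters.

*Part 3.* The proof in [12] constructs a measurable estimator from consistency and deduces that disjoint parameter cylinders have orthogonal conditional distributions. It then invokes [10] to pass to disjoint random sets and from there to posterior convergence. Those steps use a classification of random sequences by likelihood ratios, which [10] derives from the Levin–Schnorr theorem. Theorem 3.5 replaces this whole chain.

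*Part 4.* The proof in [12] determines all random parameters of the example and checks orthogonality. It then applies the generalized van Lambalgen theorem and the consistency theorem. For the graph of a computable map, the observation (6) replaces these steps.

### 4.2. Blind randomness in consistent models

Takahashi [12, Remark 3.11] asked whether the two blind variants agree in consistent models. The analogous statement was proved by Kjos-Hanssen [6] for Bernoulli measures, and by Bienvenu et al. [3, Theorem 5.41] for effectively compact, effectively orthogonal classes of measures. We combine Lemma 3.1 with the device used for class tests in [3], which is to quantify over all parameters in a compact space. This result was not used in the proof of Theorem 2.4.

**Proposition 4.1.** *If $P$ is computable and consistent, then $\mathcal R^{P(\cdot\mid\beta)}=\mathcal R^{P(\cdot\mid\beta),\beta}$ for every $\beta\in\mathcal R^{P_Y}$.*

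Proof) Suppose that $\alpha\in C(\beta)\setminus D(\beta)$. Take an ML-test for $P(\cdot\mid\beta)$ with oracle $\beta$ that covers $\alpha$. Running its enumeration on all finite oracles gives an effectively open sequence $(T_n)$ in $X\times Y$ whose sections at $\beta$ are the levels of this test. Let $(U_n)$ be a universal ML-test for $P$, and put

$$W_n:=\{\alpha'\in X\mid\{\alpha'\}\times Y\subseteq T_n\cup U_n\}.$$

By compactness, $W_n$ is the union of the sets $\Delta(x)$ for which $\Delta(x)\times Y$ is covered by finitely many enumerated cylinders of $T_n\cup U_n$. So $(W_n)$ is effectively open without an oracle. Since $W_n\subseteq(T_n)_\beta\cup(U_n)_\beta$, Lemma 3.1 shows that $(W_n)$ is a Solovay test for $P(\cdot\mid\beta)$.

By (5), $\alpha\in A(\beta)$. Corollary 3.3 and Theorem 3.7 then show that $(\alpha,\gamma)\notin\mathcal R^P$ for every $\gamma\ne\beta$. These pairs lie in every $U_n$, and $(\alpha,\beta)$ lies in every $T_n$. Hence $\alpha\in W_n$ for all $n$, which contradicts $\alpha\in C(\beta)$. ∎

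## References

Numbered results are cited from the arXiv versions where these are listed.

[1] B. Bauwens, Conditional measure and the violation of van Lambalgen's theorem for Martin-Löf randomness, *Theory Comput. Syst.* 60 (2017), 314–323. arXiv:1509.02884.

[2] B. Bauwens, A. Shen and H. Takahashi, Conditional probabilities and van Lambalgen's theorem revisited, *Theory Comput. Syst.* 61 (2017), 1315–1336. arXiv:1607.04240.

[3] L. Bienvenu, P. Gács, M. Hoyrup, C. Rojas and A. Shen, Algorithmic tests and randomness with respect to a class of measures, *Proc. Steklov Inst. Math.* 274 (2011). arXiv:1103.1529.

[4] R. G. Downey and D. R. Hirschfeldt, *Algorithmic Randomness and Complexity*, Springer, 2010.

[5] S. M. Huttegger, S. Walsh and F. Zaffora Blando, Schnorr randomness and effective Bayesian consistency and inconsistency, arXiv:2501.11210.

[6] B. Kjos-Hanssen, The probability distribution as a computational resource for randomness testing, *J. Log. Anal.* 2 (2010), 1–13.

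[7] S. A. Kurtz, *Randomness and Genericity in the Degrees of Unsolvability*, Ph.D. thesis, University of Illinois, 1981.

[8] P. Martin-Löf, The definition of random sequences, *Information and Control* 9 (1966), 602–619.

[9] H. Takahashi, On a definition of random sequences with respect to conditional probability, *Inform. and Comput.* 206 (2008), 1375–1382.

[10] H. Takahashi, Algorithmic randomness and monotone complexity on product space, *Inform. and Comput.* 209 (2011), 183–197. arXiv:0910.5076.

[11] H. Takahashi, Generalization of van Lambalgen's theorem and blind randomness for conditional probabilities, arXiv:1310.0709.

[12] H. Takahashi, Bayesian definition of random sequences with respect to conditional probabilities, *Inform. and Comput.* (2023). arXiv:1701.06342.

[13] V. G. Vovk and V. V. V'yugin, On the empirical validity of the Bayesian method, *J. R. Stat. Soc. B* 55 (1993), 253–266.

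[14] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.
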